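\documentclass[12pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[mathscr]{eucal}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\rcnt}{\mathscr{R}_{\mathsf{net}}}
\newcommand{\rcp}{\mathscr{R}_{\mathsf{p}}}
\newcommand{\rc}{\mathscr{R}}
\newcommand{\SSp}{\mathcal{S}}
\newcommand{\QSp}{\mathbb{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\tP}{\widetilde{\Pi}^*}
\newcommand{\Lyap}{\mathscr{V}}
\newcommand{\pdef}{\mathcal{M}^{+}}
\newcommand{\psdef}{\mathcal{M}^{+}_{0}}
\newcommand{\RR}{\mathbb{R}}
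\newcommand{\Exp}{\mathbb{E}}
\newcommand{\df}{\coloneqq}
\newcommand{\transp}{^{\mathsf{T}}}
\DeclareMathOperator{\trace}{Tr}

\begin{document}

\title{A Short Proof of Average Cost Optimality for Sensor Scheduling
over a Lossy Markov Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Hmedi, Carroll, and Arapostathis on a linear
Gaussian system whose sensors are queried over a lossy Markov network.
Its hypotheses are that the plant is stabilizable and is controllable from
the noise, that the network is irreducible uniformly in the query, and that
some schedule has finite average cost from some initial condition.
We give a short proof that the average cost Bellman equation has a continuous
concave solution, whose minimizers yield optimal and geometrically stable
policies. The key estimate is a Harnack-type inequality, obtained by
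following one path of the network.
Lastly, we show that the upper growth bound and the drift bounds in the
original statement are false in general. We prove corrected bounds under the
same hypotheses, and the original ones when the optimal feedback gain and the
system matrix have the same kernel.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{controller} that reaches its sensors through a shared
network has to decide which one to query at each step. The reply may be lost,
and the query may affect the congestion that later queries meet.
We first review the work on this problem and on the methods that we use.

\subsubsection*{Scheduling and intermittent measurements}
Sinopoli et al.\ \cite{Sinopoli} found a critical loss rate for the Kalman
filter with one sensor. Wu and Arapostathis \cite{WA} solved the average cost
linear quadratic Gaussian (LQG) problem with scheduled sensors and no losses.
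Near-optimal periodic schedules were obtained in \cite{Zhao,Mo}.
When sensors transmit steady-state local estimates, the state space is
countable, and the theory of countable decision processes applies \cite{Leong}.

The closest work is that of Hmedi, Carroll, and Arapostathis \cite{HCA}.
There the measurements themselves are transmitted, the losses are driven by a
controlled Markov chain, and the error covariance ranges over the whole
positive semidefinite cone. Their main result, \cite[Theorem~3.2]{HCA},
provides a solution of the Bellman equation and a stable optimal policy.
All our references to \cite{HCA} are to its arXiv version.

\subsubsection*{The vanishing discount method}
The main difficulty in this method is to bound the relative discounted value
functions uniformly in the discount factor. General theorems assume such a
bound \cite{Schal,FKZ}, and typically add equicontinuity to obtain an equation
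in place of an inequality \cite{FL}.
The proof in \cite{HCA} first solves the discounted LQG problem, with a
Riccati matrix that depends on the discount factor. It then extends finiteness
of the cost to all initial conditions, estimates an average of spans weighted
by a Perron eigenvector, compares the network states with each other, and
establishes Lipschitz equicontinuity. We know of no other proof for this model.

\subsubsection*{Ideas taken from earlier work}
We normalize the value function at its minimum, as in \cite{Schal,FKZ};
see also \cite{ABK} for a related use of a suitable offset together with
convexity. Concavity is used to bound relative value functions in
\cite{Platzman,Hsu,WA,HCA}. Propagating a bound along the paths of a strongly
connected graph is a known device in finite dimensions \cite[Theorem~4]{GG},
and pointwise compactness is the usual tool for countable state spaces
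\cite{Sennott}. The LQG verification step is the classical completion of squares.

In this work we combine these ideas so that none of the five steps of
\cite{HCA} listed above is needed. Under the hypotheses of that paper
(Assumption~\ref{A3.1}), the argument runs as follows.
\begin{itemize}
\item The normalized value function is nonnegative, so all transitions but one
can be discarded from its equation. Following one path bounds it at a positive
definite matrix, and concavity extends the bound to the cone.
\item Each state has finitely many successors, so pointwise limits preserve the
equation. Continuity is then read off from the limiting equation.
\item The undiscounted Riccati equation supplies both a Lyapunov function and
the proof of optimality.
\end{itemize}

One part of \cite[Theorem~3.2]{HCA} needs a correction. Its upper bound on the
solution, and three inequalities derived from that bound, can fail when the
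weight matrix $\tP$ in the scheduling cost is singular.
Theorem~\ref{T3.1} proves all the other assertions, together with corrected
growth and drift bounds, under no additional hypothesis. It also proves those
four inequalities as stated under a kernel condition, which holds in particular
when $\tP$ is nonsingular.

Section~\ref{S2} sets up the model, and Section~\ref{S3} contains the proof.
The counterexample is in Section~\ref{S4}, and Section~\ref{S5} concludes.

\subsection{Notation}
We mostly keep the notation of \cite{HCA}. The symbols $\psdef$ and $\pdef$
stand for the positive semidefinite and the positive definite symmetric
$d\times d$ matrices, and $\Sigma\preceq\Sigma'$ means
$\Sigma'-\Sigma\in\psdef$. Monotonicity and concavity refer to this order.
For a function of $(s,\Sigma)$, they are meant in $\Sigma$ for each fixed $s$.
We write $|u|_H^2\df u\transp Hu$, and use the convention $0\cdot\infty=0$.

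\section{Plant, Sensor, and Network Model}\label{S2}

The plant has state $X_t\in\RR^d$ and dynamics
\begin{equation*}
X_{t+1}=AX_t+BU_t+DW_t\,,\qquad X_0\sim\cN(x_0,\hP_0)\,,
\end{equation*}
where the $W_t$ are i.i.d.\ standard Gaussian vectors independent of $X_0$.
The network state $S_t$ lies in a set $\SSp$ of $N$ elements, and the query
$Q_t$ in a finite set $\QSp$. Suppose that $(S_t,Q_t)=(s,q)$. Then the network
moves to $s'$ with probability $p_q(s,s')$, and the measurement
\begin{equation*}
Y_{t+1}=C_{q,s}X_{t+1}+F_{q,s}W_{t+1}
\end{equation*}
is lost with probability $\lambda(s,q)$. Given $(s,q)$, these two draws are
independent of each other, of the past, and of the Gaussian variables.
Each $F_{q,s}F_{q,s}\transp$ is nonsingular, and $DF_{q,s}\transp=0$.

Let $\mathcal{F}_t$ be generated by the network states, the loss indicators,
and the measurements received up to time $t$. A policy $v=(Q_t,U_t)_{t\ge0}$
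is admissible if it is adapted to $(\mathcal{F}_t)$. Its average cost is
\begin{equation*}
J^v\df\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\Exp^v[\rc_t]\,,\qquad
\rc_t\df\rcnt(S_t,Q_t)+\rcp(X_t,U_t)\,.
\end{equation*}
Here $\rcnt\ge0$, and $\rcp(x,u)=x\transp Rx+u\transp Mu$ with $R$ and $M$
positive definite. The infimum of $J^v$ over admissible policies is denoted
by $J^*$.

\subsection{The error covariance process}

We use the Kalman filter in its conditionally Gaussian form
\cite[Ch.~13]{LS}, \cite{CKS}. Under any admissible policy, the law of $X_t$
given $\mathcal{F}_t$ is $\cN(\widehat X_t,\hP_t)$. The matrix $\hP_{t+1}$
equals $\Xi(\hP_t)$ after a loss and $\cT_{Q_t,S_t}(\hP_t)$ otherwise, where,
with $C=C_{q,s}$ and $F=F_{q,s}$,
\begin{align*}
\Xi(\Sigma)&\df A\Sigma A\transp+DD\transp\,,\\
\cT_{q,s}(\Sigma)&\df\Xi(\Sigma)-\Xi(\Sigma)C\transp
\bigl(C\,\Xi(\Sigma)C\transp+FF\transp\bigr)^{-1}C\,\Xi(\Sigma)\,.
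\end{align*}
Thus $Z_t\df(S_t,\hP_t)$, with values in $\cZ\df\SSp\times\psdef$, satisfies
$\Exp[f(Z_{t+1})\mid\mathcal{F}_t]=\hT_{Q_t}f(Z_t)$, where
\begin{equation}\label{E-kernel}
\hT_qf(s,\Sigma)\df\sum_{s'\in\SSp}p_q(s,s')
\Bigl(\bigl(1-\lambda(s,q)\bigr)f\bigl(s',\cT_{q,s}(\Sigma)\bigr)
+\lambda(s,q)f\bigl(s',\Xi(\Sigma)\bigr)\Bigr)\,.
\end{equation}
For a given $Z_0$, each $Z_t$ takes finitely many values, so real functions of
$Z_t$ are always measurable and integrable.

Let $\cG$ be the finite family consisting of $\Xi$ and the maps $\cT_{q,s}$.
The next lemma is known (see \cite{Gupta} for (a), and \cite[Lemma~3.5]{WA},
\cite[Lemma~3.1]{HCA} for (b)). We include the proof.

\medskip
\begin{lemma}\label{L2.1}
The family $\cG$ has the following properties.
\begin{itemize}
\item[(a)] Every $\Gamma\in\cG$ is continuous, concave, and nondecreasing,
and $\Gamma(\Sigma)\preceq\Xi(\Sigma)$.
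\item[(b)] If $(A,D)$ is controllable, there is $\varepsilon\in(0,1]$ such that
every composition of $d$ or more members of $\cG$ has all its values
$\succeq\varepsilon I$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Continuity is clear. Completing the square in $L$ shows that
$\cT_{q,s}(\Sigma)$ is the least of the matrices
\begin{equation}\label{E-Joseph}
(I-LC)\,\Xi(\Sigma)\,(I-LC)\transp+LFF\transp L\transp\,.
\end{equation}
Each of these is affine and nondecreasing in $\Sigma$, and $L=0$ gives
$\Xi(\Sigma)$. This proves (a).

Since $\Gamma(\Sigma)$ has the form \eqref{E-Joseph}, any
$y\in\ker\Gamma(\Sigma)$ satisfies $L\transp y=0$, and then
$y\transp\Xi(\Sigma)y=0$. Hence $D\transp y=0$ and $A\transp y\in\ker\Sigma$.
By iteration, a vector $y$ in the kernel of
$\Gamma_d\circ\dotsb\circ\Gamma_1(0)$ satisfies $D\transp(A\transp)^ky=0$ for
$0\le k<d$, so $y=0$ by controllability. These finitely many matrices therefore
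dominate some $\varepsilon I$, and (b) follows by monotonicity.
\end{IEEEproof}

\section{The Infinite Horizon Control Problem}\label{S3}

\subsection{The ergodic control problem}

When $(A,B)$ is stabilizable, the algebraic Riccati equation
\begin{equation*}
\Pi^*=R+A\transp\Pi^*A
-A\transp\Pi^*B\,(M+B\transp\Pi^*B)^{-1}B\transp\Pi^*A
\end{equation*}
has a unique solution $\Pi^*\in\pdef$ \cite{LR}. With
$H\df M+B\transp\Pi^*B$ and $K^*\df H^{-1}B\transp\Pi^*A$, the equation reads
\begin{equation}\label{E-Ric}
\tP\df R-\Pi^*+A\transp\Pi^*A=(K^*)\transp HK^*\,.
\end{equation}
In particular $\tP\in\psdef$, and $\ker A\subseteq\ker K^*=\ker\tP$.
Throughout this section we work under the hypotheses of
\cite[Assumption~3.1]{HCA}, which are as follows.

\medskip
\begin{assumption}\label{A3.1}
The model satisfies three conditions.
\begin{itemize}
\item[(i)] For some initial state $z_\circ\in\cZ$ and some admissible query
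process $\widetilde Q$,
\begin{equation*}
\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}
\Exp^{\widetilde Q}_{z_\circ}\bigl[\trace(\tP\hP_t)\bigr]<\infty\,.
\end{equation*}
\item[(ii)] $(A,B)$ is stabilizable and $(A,D)$ is controllable.
\item[(iii)] For some $\vartheta>0$ and some irreducible stochastic matrix
$\widetilde P=[\tilde p(s,s')]$, we have
$p_q(s,s')\ge\vartheta\tilde p(s,s')$ for all $s$, $s'$, and $q$.
\end{itemize}
\end{assumption}
\medskip

The scheduling cost and the Bellman operator are
\begin{equation*}
c_q(s,\Sigma)\df\rcnt(s,q)+\trace(\tP\Sigma)\,,\qquad
\cL f\df\min_{q\in\QSp}\,\bigl\{c_q+\hT_qf\bigr\}\,.
\end{equation*}
Let $\cC$ be the class of concave nondecreasing functions $\cZ\to[0,\infty]$.
It is closed under pointwise limits, and each member attains its minimum at a
point of the form $(s,0)$. The operator $\cL$ is monotone, commutes with the
addition of constants, and maps $\cC$ into itself by Lemma~\ref{L2.1}(a).
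It also commutes with pointwise limits, because $\cL f(z)$ is a continuous
function of finitely many values of $f$.

\subsection{A Harnack-type inequality}

Let $\beta\in(0,1]$ be the smallest positive entry of $\vartheta\widetilde P$,
and set $\kappa\df\varepsilon^{-1}(2/\beta)^{d+N}$.

\medskip
\begin{lemma}\label{L3.1}
Under Assumption~\ref{A3.1}(ii) and (iii), every $w\in\cC$ with
$\min_q\hT_qw\le2w$ satisfies
\begin{equation*}
w(s,\Sigma)\le\kappa\,(1+\trace\Sigma)\,\min_{\cZ}w
\qquad\forall\,(s,\Sigma)\in\cZ\,.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $(s_0,0)$ minimize $w$, and fix $s\in\SSp$. In the graph of
$\widetilde P$, take any $d$ steps from $s_0$, followed by a shortest route to
$s$. This gives a path $s_0,\dotsc,s_\ell=s$ with $d\le\ell\le d+N$.
Starting from $\Sigma_0=0$, let $q_k$ minimize $\hT_qw(s_k,\Sigma_k)$, and put
$\Sigma_{k+1}\df\cT_{q_k,s_k}(\Sigma_k)$.
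Keeping only the term $s'=s_{k+1}$ in \eqref{E-kernel}, and using
$\Sigma_{k+1}\preceq\Xi(\Sigma_k)$, we get
\begin{equation*}
\beta\,w(s_{k+1},\Sigma_{k+1})\le\hT_{q_k}w(s_k,\Sigma_k)
\le2\,w(s_k,\Sigma_k)\,.
\end{equation*}
Hence $w(s,\Sigma_\ell)\le(2/\beta)^{d+N}\min_\cZ w$.
Given $\Sigma$, let $\tau\df\varepsilon/(1+\trace\Sigma)\in(0,1]$. Then
$\tau\Sigma\preceq\varepsilon I\preceq\Sigma_\ell$ by Lemma~\ref{L2.1}(b).
Since $w$ is nonnegative, concave, and nondecreasing,
$\tau\,w(s,\Sigma)\le w(s,\tau\Sigma)\le w(s,\Sigma_\ell)$.
Dividing by $\tau$ gives the result.
\end{IEEEproof}

\subsection{The Bellman equation}

\begin{theorem}\label{T3.1}
Under Assumption~\ref{A3.1}, the equation
\begin{equation}\label{E-Bell}
f^*(z)+\varrho^*=\min_{q\in\QSp}\,\bigl\{c_q(z)+\hT_qf^*(z)\bigr\}
\qquad\forall\,z\in\cZ
\end{equation}
has a solution with $\varrho^*\ge0$ and $f^*\colon\cZ\to[0,\infty)$ continuous,
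concave, and nondecreasing. This solution, and every selector $q^*$ of the
minimizer, have the following properties for all $z=(s,\Sigma)\in\cZ$ and
$n\ge1$.
\begin{itemize}
\item[(a)] For some constant $\kappa_0>0$,
\begin{equation}\label{E-growth}
\trace(\tP\Sigma)-\varrho^*\le f^*(s,\Sigma)\le\kappa_0(1+\trace\Sigma)\,.
\end{equation}
\item[(b)] For some constants $\theta\in(0,1)$ and $b>0$, the inf-compact
function $\Lyap(s,\Sigma)\df f^*(s,\Sigma)+\trace(\Pi^*\Sigma)$ satisfies
\begin{equation*}
\hT_{q^*}\Lyap\le(1-\theta)\Lyap+b\,,\qquad
\Exp^{q^*}_z\bigl[\Lyap(Z_n)\bigr]\le\frac b\theta+(1-\theta)^n\Lyap(z)\,.
\end{equation*}
\item[(c)] The policy $v^*$ given by $Q_t=q^*(Z_t)$ and
$U_t=-K^*\widehat X_t$ is optimal from every initial condition, and
$J^*=\varrho^*+\trace(\Pi^*DD\transp)$.
\item[(d)] Suppose in addition that $\ker K^*=\ker A$, as happens when $\tP$ is
nonsingular or $B$ has rank $d$. Then, for some constants
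$\kappa_0^*,\theta_2>0$ and $\theta_1\in(0,1)$,
\begin{align}
f^*(z)&\le\kappa_0^*\bigl(1+\trace(\tP\Sigma)\bigr)\,,\label{E-d1}\\
\min_{q\in\QSp}c_q(z)&\ge\theta_1f^*(z)-\theta_2\,,\label{E-d2}\\
\hT_{q^*}f^*(z)&\le(1-\theta_1)f^*(z)+\varrho^*+\theta_2\,,\label{E-d3}\\
\Exp^{q^*}_z\bigl[f^*(Z_n)\bigr]
&\le\frac{\varrho^*+\theta_2}{\theta_1}+(1-\theta_1)^nf^*(z)\,.\label{E-d4}
\end{align}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
\emph{Existence and part (a).}
Let $a_t\df\Exp^{\widetilde Q}_{z_\circ}\bigl[c_{\widetilde Q_t}(Z_t)\bigr]$.
By Assumption~\ref{A3.1}(i), there is $G>0$ such that $\sum_{t<n}a_t\le nG$ for
all $n$. Fix $\alpha\in[\frac12,1)$. The iterates $\varphi_0=0$,
$\varphi_{k+1}=\cL(\alpha\varphi_k)$ increase to a function $f_\alpha\in\cC$
with $f_\alpha=\cL(\alpha f_\alpha)$. Applying
$\varphi_{k+1}\le c_q+\alpha\hT_q\varphi_k$ along $\widetilde Q$ gives
$\varphi_n(z_\circ)\le\sum_{t<n}\alpha^ta_t$. Therefore
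\begin{equation*}
m_\alpha\df\min_\cZ f_\alpha\le\sum_{t\ge0}\alpha^ta_t
=(1-\alpha)\sum_{n\ge1}\alpha^{n-1}\sum_{t<n}a_t\le\frac{G}{1-\alpha}\,.
\end{equation*}
So $h_\alpha\df f_\alpha-m_\alpha\in\cC$ and
$\varrho_\alpha\df(1-\alpha)m_\alpha\in[0,G]$ are well defined, and
\begin{equation}\label{E-disc}
h_\alpha+\varrho_\alpha=\cL(\alpha h_\alpha)\,.
\end{equation}
The right-hand side is at least $\frac12\min_q\hT_qh_\alpha$. Hence
$w=h_\alpha+2\varrho_\alpha$ satisfies $\min_q\hT_qw\le2w$, and its minimum is
$2\varrho_\alpha\le2G$. With $\kappa_0\df2\kappa G$, Lemma~\ref{L3.1} gives
\begin{equation*}
0\le h_\alpha(s,\Sigma)\le\kappa_0(1+\trace\Sigma)\,.
\end{equation*}

The pairs $(\varrho_\alpha,h_\alpha)$ thus lie in a fixed product of compact
intervals. By Tychonoff's theorem they converge pointwise, along a subnet as
$\alpha\nearrow1$, to some $(\varrho^*,f^*)$. The function $f^*$ belongs to
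$\cC$ and obeys the same bounds. Since $\cL$ commutes with pointwise limits,
\eqref{E-disc} becomes \eqref{E-Bell}. The lower bound in \eqref{E-growth}
follows from \eqref{E-Bell}, because $f^*\ge0$ and $\rcnt\ge0$.

\emph{Continuity.}
By \eqref{E-Bell}, $f^*=\cL^df^*-d\varrho^*$. The right-hand side is built, by
finitely many linear combinations and minima, from continuous cost terms and
from functions $\Sigma\mapsto f^*(s',\Gamma(\Sigma))$, where $\Gamma$ is a
composition of $d$ members of $\cG$. By Lemma~\ref{L2.1}, $\Gamma$ maps
$\psdef$ continuously into the open convex set $\pdef$. A finite concave
function is continuous on such a set \cite[Theorem~10.1]{Rock}, so $f^*$ is
continuous on all of $\cZ$.

\emph{Part (b).}
Put $\bar J\df\varrho^*+\trace(\Pi^*DD\transp)$. For $\Gamma\in\cG$,
Lemma~\ref{L2.1}(a) and \eqref{E-Ric} give
\begin{equation*}
\trace\bigl(\Pi^*\Gamma(\Sigma)\bigr)\le\trace\bigl(\Pi^*\Xi(\Sigma)\bigr)
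=\trace\bigl((\Pi^*+\tP-R)\Sigma\bigr)+\trace(\Pi^*DD\transp)\,,
\end{equation*}
while \eqref{E-Bell} gives
$\hT_{q^*}f^*(z)\le f^*(z)+\varrho^*-\trace(\tP\Sigma)$.
The terms in $\tP$ cancel on adding, and
\begin{equation*}
\hT_{q^*}\Lyap(z)\le\Lyap(z)-\trace(R\Sigma)+\bar J\,.
\end{equation*}
Choose $\theta\in(0,1)$ with $\theta(\kappa_0I+\Pi^*)\preceq R$. Then
$\theta\Lyap(z)\le\trace(R\Sigma)+\kappa_0$ by \eqref{E-growth}.
This proves the first inequality with $b=\bar J+\kappa_0$, and the second
follows by iteration.

\emph{Part (c).}
We need only consider policies under which each $U_t$, and hence each $X_t$,
is square integrable. These include all policies with $J^v<\infty$. They also
include $v^*$, by induction, since $\Exp|\widehat X_t|^2\le\Exp|X_t|^2$.
By \eqref{E-Ric},
\begin{equation*}
\rcp(x,u)+(Ax+Bu)\transp\Pi^*(Ax+Bu)=x\transp\Pi^*x+|u+K^*x|_H^2\,,
\end{equation*}
and conditioning on $\mathcal{F}_t$ gives
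\begin{equation*}
\Exp|U_t+K^*X_t|_H^2=\Exp|U_t+K^*\widehat X_t|_H^2+\Exp\trace(\tP\hP_t)\,.
\end{equation*}
Also, $DW_t$ is independent of $(X_t,U_t)$, because $DF_{q,s}\transp=0$.
With $\Phi_t\df\Exp\bigl[X_t\transp\Pi^*X_t+f^*(Z_t)\bigr]$, we obtain
\begin{align*}
\Exp[\rc_t]+\Phi_{t+1}-\Phi_t
&=\trace(\Pi^*DD\transp)+\Exp|U_t+K^*\widehat X_t|_H^2\\
&\qquad+\Exp\bigl[(c_{Q_t}+\hT_{Q_t}f^*-f^*)(Z_t)\bigr]\,.
\end{align*}
By \eqref{E-Bell}, this is at least $\bar J$, with equality under $v^*$. Thus
\begin{equation}\label{E-ver}
\frac1n\sum_{t=0}^{n-1}\Exp[\rc_t]\ge\bar J+\frac{\Phi_0-\Phi_n}{n}\,,
\end{equation}
again with equality under $v^*$. Since $\Phi_n\ge0$, we have
$J^{v^*}\le\bar J$. Conversely, let $J^v<\infty$. As $R$ is positive definite,
$\Exp|X_n|^2$ is bounded along a subsequence. So is $\Phi_n$, by
\eqref{E-growth} and $\Exp\trace\hP_n\le\Exp|X_n|^2$.
Then \eqref{E-ver} gives $J^v\ge\bar J$.

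\emph{Part (d).}
The matrices $A\transp A$ and $\tP$ now have the same kernel, so
$A\transp A\preceq a\tP$ for some $a>0$. Hence
$\trace\Gamma(\Sigma)\le\trace(DD\transp)+a\trace(\tP\Sigma)$ for
$\Gamma\in\cG$. Inserting the upper bound of \eqref{E-growth} in the right-hand
side of \eqref{E-Bell} yields \eqref{E-d1}, where we may take $\kappa_0^*>1$.
This implies \eqref{E-d2} with $\theta_1=1/\kappa_0^*$ and $\theta_2=1$.
Then \eqref{E-d3} follows from $\hT_{q^*}f^*=f^*+\varrho^*-c_{q^*}$, and
\eqref{E-d4} follows by iteration.
\end{IEEEproof}

\section{Singular Weight Matrices}\label{S4}

In \cite[Theorem~3.2]{HCA}, the inequalities \eqref{E-d1}--\eqref{E-d4} are
asserted under Assumption~\ref{A3.1} alone. They cannot hold in that
generality. An estimation error in $\ker K^*$ costs nothing at present, but
$A$ may move it out of $\ker K^*$ before it is measured.

\medskip
\begin{theorem}\label{T4.1}
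Suppose that $\lambda_0\df\min_{s,q}\lambda(s,q)>0$, and that $\ker K^*$ is not
invariant under $A$. Then every solution $f^*\colon\cZ\to[0,\infty)$ of
\eqref{E-Bell} violates each of \eqref{E-d1}--\eqref{E-d4}, for every choice of
$\kappa_0^*,\theta_2>0$ and $\theta_1\in(0,1)$.
\end{theorem}

\begin{IEEEproof}
Choose $y$ with $K^*y=0$ and $K^*Ay\ne0$. Fix $s$, and let
$z_r\df(s,r\,yy\transp)$ for $r>0$. Then $c_q(z_r)=\rcnt(s,q)$ is bounded in
$r$. Since $\hT_{q^*}f^*=f^*+\varrho^*-c_{q^*}$, any one of
\eqref{E-d1}--\eqref{E-d4}, the last with $n=1$, would make $f^*(z_r)$ bounded
in $r$. However, every nonnegative solution satisfies the lower bound in
\eqref{E-growth}. Keeping only the terms of \eqref{E-Bell} that correspond to a
loss, we get
\begin{equation*}
f^*(z_r)+\varrho^*
\ge\lambda_0\Bigl(\trace\bigl(\tP\,\Xi(r\,yy\transp)\bigr)-\varrho^*\Bigr)
\ge\lambda_0\bigl(r\,|K^*Ay|_H^2-\varrho^*\bigr)\,,
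\end{equation*}
which tends to infinity with $r$.
\end{IEEEproof}

\medskip
\begin{example}
Take $d=2$, one network state, one sensor, $\rcnt=1$, and $\lambda=\frac12$.
Let $C=I_2$, $D=[\,I_2\ \ 0\,]$, $F=[\,0\ \ I_2\,]$, $M=1$, and
\begin{equation*}
A=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\qquad
B=\begin{pmatrix}1\\0\end{pmatrix},\qquad
R=\begin{pmatrix}3/4&0\\0&7/8\end{pmatrix}.
\end{equation*}
Assumption~\ref{A3.1} holds, since $A$ is stable, $DD\transp=I_2$, and
$\trace\hP_{t+1}\le2+\frac14\trace\hP_t$. Substitution shows that $\Pi^*=I_2$
and $K^*=(0,\ \frac14)$. For $y=(1,0)\transp$ we have $K^*y=0$ and
$K^*Ay=\frac18$, so Theorem~\ref{T4.1} applies.
\end{example}

\medskip
\begin{remark}
Suppose that Assumption~\ref{A3.1} holds, all loss rates are positive, and
$(K^*,A)$ is observable. Then $\ker K^*$ is invariant under $A$ only if it is
$\{0\}$. In this case the hypothesis of Theorem~\ref{T3.1}(d) is necessary as
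well as sufficient for \eqref{E-d1}--\eqref{E-d4}.
We do not decide these four inequalities when $\ker K^*\ne\ker A$ and either
some loss rate is zero or $\ker K^*$ is invariant under $A$.
Parts (a)--(c) of Theorem~\ref{T3.1} cover those cases too.
\end{remark}

\section{Conclusion}\label{S5}

Under Assumption~\ref{A3.1}, one inequality along a path of the network and a
pointwise limit suffice to solve the Bellman equation. The constant in that
inequality is independent of the costs and of the loss rates.
Optimality and geometric stability then follow from the Riccati equation.
The function $f^*$ need not satisfy a geometric drift inequality when $\tP$ is
singular, but $f^*+\trace(\Pi^*\,\cdot\,)$ always does.
The separate results of \cite{HCA} on uniqueness, on value iteration, and on
the set of stabilizable loss rates are not treated here.

\begin{thebibliography}{99}

\bibitem{Sinopoli}
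B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and
S.~S. Sastry, ``Kalman filtering with intermittent observations,''
\emph{IEEE Trans. Autom. Control}, vol.~49, pp. 1453--1464, 2004.

\bibitem{WA}
W.~Wu and A.~Arapostathis, ``Optimal sensor querying: General Markovian and LQG
models with controlled observations,'' \emph{IEEE Trans. Autom. Control},
vol.~53, pp. 1392--1405, 2008.

\bibitem{Zhao}
L.~Zhao, W.~Zhang, J.~Hu, A.~Abate, and C.~J. Tomlin, ``On the optimal
solutions of the infinite-horizon linear sensor scheduling problem,''
\emph{IEEE Trans. Autom. Control}, vol.~59, pp. 2825--2830, 2014.

\bibitem{Mo}
Y.~Mo, E.~Garone, and B.~Sinopoli, ``On infinite-horizon sensor scheduling,''
\emph{Systems Control Lett.}, vol.~67, pp. 65--70, 2014.

\bibitem{Leong}
A.~S. Leong, S.~Dey, and D.~E. Quevedo, ``Sensor scheduling in variance based
event triggered estimation with packet drops,''
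\emph{IEEE Trans. Autom. Control}, vol.~62, pp. 1880--1895, 2017.

\bibitem{HCA}
H.~Hmedi, J.~Carroll, and A.~Arapostathis, ``Optimal sensor scheduling under
intermittent observations subject to network dynamics,'' arXiv:1912.07107.
Journal version: \emph{IEEE Trans. Autom. Control}, vol.~68, pp. 1399--1414,
2023.

\bibitem{Schal}
M.~Sch\"al, ``Average optimality in dynamic programming with general state
space,'' \emph{Math. Oper. Res.}, vol.~18, pp. 163--172, 1993.

\bibitem{FKZ}
E.~A. Feinberg, P.~O. Kasyanov, and N.~V. Zadoianchuk, ``Average cost Markov
decision processes with weakly continuous transition probabilities,''
\emph{Math. Oper. Res.}, vol.~37, pp. 591--607, 2012.

\bibitem{FL}
E.~A. Feinberg and Y.~Liang, ``On the optimality equation for average cost
Markov decision processes and its validity for inventory control,''
arXiv:1609.08252.

\bibitem{ABK}
M.~Agarwal, V.~S. Borkar, and A.~Karandikar, ``Structural properties of optimal
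transmission policies over a randomly varying channel,''
\emph{IEEE Trans. Autom. Control}, vol.~53, pp. 1476--1491, 2008.

\bibitem{Platzman}
L.~K. Platzman, ``Optimal infinite-horizon undiscounted control of finite
probabilistic systems,'' \emph{SIAM J. Control Optim.}, vol.~18, pp. 362--380,
1980.

\bibitem{Hsu}
S.-P. Hsu, D.-M. Chuang, and A.~Arapostathis, ``On the existence of stationary
optimal policies for partially observed MDPs under the long-run average cost
criterion,'' \emph{Systems Control Lett.}, vol.~55, pp. 165--173, 2006.

\bibitem{GG}
S.~Gaubert and J.~Gunawardena, ``The Perron--Frobenius theorem for homogeneous,
monotone functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~356,
pp. 4931--4950, 2004.

\bibitem{Sennott}
L.~I. Sennott, \emph{Stochastic Dynamic Programming and the Control of Queueing
Systems}. Wiley, 1999.

\bibitem{LS}
R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes II:
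Applications}, 2nd~ed. Springer, 2001.

\bibitem{CKS}
H.-F. Chen, P.~R. Kumar, and J.~H. van Schuppen, ``On Kalman filtering for
conditionally Gaussian systems with random matrices,''
\emph{Systems Control Lett.}, vol.~13, pp. 397--404, 1989.

\bibitem{Gupta}
V.~Gupta, T.~H. Chung, B.~Hassibi, and R.~M. Murray, ``On a stochastic sensor
selection algorithm with applications in sensor scheduling and sensor
coverage,'' \emph{Automatica}, vol.~42, pp. 251--260, 2006.

\bibitem{LR}
P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}.
Oxford University Press, 1995.

\bibitem{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
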